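\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\Err{\mathcal{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Stagewise Training Provably Generalizes Better Than SGD\\ with a Polynomially Decaying Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained with a stagewise step size often end with a lower testing error than networks trained with a polynomially decaying one. \emph{Could better tuning or longer training close this gap?} We exhibit a standard model in which they cannot. A two-layer diagonal linear network learns a sparse target from $n$ noisy examples in dimension proportional to $n$. It is trained by multi-pass SGD, with no injected noise and no regularizer. Halving the step size after each pass gives excess testing error $O(\log n/n)$ after $O(\log n)$ passes and at all later times. In contrast, every step size of order $1/\sqrt t$ has error $\widetilde\Omega(1/\sqrt n)$ on average over every window of iterations $[T,2T)$. The gap widens when the signal is strong. For each $\alpha<1$ and a polynomially large signal, every step size of order $t^{-\alpha}$ has constant error over every such window, and error $\Omega(1/\log(nT))$ at each single iteration $T\le e^{\sqrt n}$. Step sizes of order $1/t$ then need polynomially many passes. The lower bounds hold for every choice of the constant and the offset in the schedule, subject only to a fixed cap on the step size.
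\end{abstract}

\section{Introduction}
Let $\S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample. We study the testing error $F(w)=\E f(w;x,y)$ of a model obtained by applying stochastic gradient descent (SGD) to the empirical risk
\[
F_\S(w)=\frac1n\sum_{i=1}^n f(w;x_i,y_i).
\]
With independent uniform indices $i_t\in[n]$, the iterates are
\begin{equation}\label{eq:sgd}
w_t=w_{t-1}-\eta_t\nabla f(w_{t-1};x_{i_t},y_{i_t}),\qquad t\ge1 .
\end{equation}
Classical theory recommends $\eta_t\propto1/t$ or $\eta_t\propto1/\sqrt t$. Stagewise training instead holds $\eta_t$ fixed for a while, cuts it by a constant factor, and repeats.

Yuan, Yan, Jin and Yang \cite{yuan} asked why the second choice gives a better testing error. Under the Polyak--\L ojasiewicz (PL) condition and convexity or a relaxation of it, their bounds suggest two advantages. Stagewise training should need fewer iterations than the $1/t$ schedule. It should also attain a fast rate $1/n$ where the $1/\sqrt t$ schedule attains only $1/\sqrt n$.

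Both conclusions come from comparing upper bounds, so neither shows that polynomial decay is actually worse. The second is especially delicate. On a fixed sample one can always take smaller steps and make more passes, and a lower bound must rule out all such choices.

\subsection{Our Contributions}
We prove that both advantages are real in a non-convex, overparameterized model. Let $B\ge1$ be the size of the nonzero target coefficients relative to the label noise. For constant sparsity, $d\asymp n$ and $B\le\mathrm{poly}(n)$, the results are as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Step size & Excess testing error & When & Theorem\\
\hline
order $1/t$ or slower & $\Omega(\min\{1,B/T\})$ & each $T\le cBn/\log n$ & \ref{thm:speed}\\
order $1/\sqrt t$ or slower & $\widetilde\Omega(\min\{1,B/\sqrt n\})$ & every window $[T,2T)$ & \ref{thm:window}\\
order $t^{-\alpha}$, $\alpha<1$, $B=n^{C_\alpha}$ & $\Omega(1)$ & every window $[T,2T)$ & \ref{thm:window}\\
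order $t^{-\alpha}$, $\alpha<1$, $B=n^{C_\alpha}$ & $\Omega(1/\log(nT))$ & each $T\le e^{\sqrt n}$ & \ref{thm:point}\\
halved after each pass & $O(\log n/n)$ & all $T\ge Cn\log n$ & \ref{thm:stage}\\
\hline
\end{tabular}
\end{center}

The proofs identify three requirements on a schedule.
\begin{enumerate}
\item The sum $\sum_t\eta_t^2$ must be large, because sampling noise is what removes the irrelevant features from the initial network.
\item The final step size must be small, or the relevant weights fluctuate.
\item The sum $\sum_t\eta_t$ must not be much larger than $\sqrt n\sum_t\eta_t^2$, or the irrelevant features return and fit the label noise.
\end{enumerate}
Geometric decay meets all three. A slowly decaying step size violates the third before it has satisfied the second.

\subsection{Other related works}
The closest lower bound is due to Ge et al.\ \cite{ge}. For streaming least squares, the last iterate under polynomial decay loses a condition number, whereas step decay loses only a logarithm. Theorem~\ref{thm:speed} is similar in spirit. Their examples are used once, so their bound does not address further passes over a fixed sample, which are the subject of Theorems~\ref{thm:window} and~\ref{thm:point}. The optimization error of step decay is bounded in \cite{davis,wang}. Ozgul et al.\ \cite{ozgul} separate decaying from constant step sizes in global optimization with Gaussian noise.

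For the testing error, Li, Wei and Ma \cite{lwm} show that a large and then annealed step size beats a small constant one, for a network trained with injected Gaussian noise. Nakkiran \cite{nak} gives a convex example. Neither work excludes a tuned polynomial schedule.

Diagonal linear networks are a standard model of implicit regularization \cite{wood}. The closest upper bound is that of HaoChen et al.\ \cite{hao}, who recover a sparse target from a large initialization using injected label noise and three step sizes; see also \cite{lwa,pvrf}. The insight that SGD shrinks the effective initialization is due to Pesme et al.\ \cite{pesme} and Even et al.\ \cite{even}, and Lemma~\ref{lem:dyn}(i) is a special case of the representation in \cite{even}. Andriushchenko et al.\ \cite{andr} argue from experiments and a diffusion model that large steps select sparse features. Theorem~\ref{thm:stage} proves this for the update \eqref{eq:sgd} itself, with noisy labels and a fast rate. We also use the relative entropy potential of Kivinen and Warmuth \cite{kw} and the suffix argument of Shamir and Zhang \cite{sz}.

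\section{Preliminaries and Notations}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\odot$ for the coordinatewise product. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\alpha,C_\alpha$ may depend on $\alpha$. Numbered constants are fixed. A prime denotes the value after one update, and $\E_i$ is the expectation over the index used in that update.

\begin{ass}\label{ass:1}
\begin{itemize}
\item[(i)] The input $x$ is uniform on $\{\pm1\}^d$, $d\ge2$, and $y=\langle\beta^*,x\rangle+\xi$ with $\|\beta^*\|_1\ge1$. The noise $\xi$ is independent of $x$, with $\E\xi=0$, $\E\xi^2\ge1/10$ and $|\xi|\le1$.
\item[(ii)] The weights are $w=(p,q)\in\R^d\times\R^d$ and $f(w;x,y)=\ell(\langle p\odot q,x\rangle-y)$. Here $\ell$ is the Huber loss with $\ell(0)=0$ and derivative $\dot\ell(r)=\max\{-4,\min\{4,r\}\}$.
\item[(iii)] SGD starts from $p=(1,\dots,1)$ and $q=0$, and $0<\eta_t\le1/8$.
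\end{itemize}
\end{ass}

\noindent{\bf Remark 1:} The network is a layer of trainable gains initialized at one, followed by a linear layer initialized at zero. The cap $1/8$ is half of the step size at which one update can annihilate $p_j+q_j$ or $p_j-q_j$.

\medskip
Let $J$ be the support of $\beta^*$, and put $\beta=p\odot q$ and $\Delta=\beta-\beta^*$. We have $F(w)=L(\beta)$ and $F_\S(w)=L_\S(\beta)$ for convex functions $L$ and $L_\S$. The {\bf excess testing error} is $\Err(w)=L(\beta)-L(\beta^*)$. Let $\psi(a)=\min\{a,a^2\}$.

\begin{lemma}\label{lem:pop}
For every $w$:
\begin{itemize}
\item[(i)] $c\,\psi(\|\Delta\|)\le\Err(w)\le\|\Delta\|^2/2$.
\item[(ii)] For any non-decreasing $\varphi$, the quantity $\E[\varphi(\langle\Delta,x\rangle-\xi)x_j]$ is nonnegative if $\Delta_j\ge0$ and nonpositive if $\Delta_j\le0$. In particular this holds for $\partial_jL(\beta)$.
\item[(iii)] $\E\,\dot\ell(\langle\Delta,x\rangle-\xi)^2\ge1/10$.
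\end{itemize}
\end{lemma}

Let $g_t\in[-4,4]$ be the value of $\dot\ell$ in update $t$. Define
\[
\Lambda_t=\sum_{k\le t}\eta_k,\qquad Q_t=\sum_{k\le t}\eta_k^2,\qquad
A_t=\prod_{k\le t}(1-\eta_k^2g_k^2),\qquad
\theta_t=-2\sum_{k\le t}\artanh(\eta_kg_k)\,x_{i_k}.
\]
Put $z_j^\pm=(p_j\pm q_j)^2/4$ and $m_j=p_j^2+q_j^2$, so that $\beta=z^+-z^-$. For $\pi=(\pi^+,\pi^-)\in\R_+^{2d}$, let $D(\pi,z)=\sum(\pi\log(\pi/z)-\pi+z)$, where the sum is over all $2d$ coordinates.

\begin{lemma}\label{lem:dyn}
The following hold on every run of SGD.
\begin{itemize}
\item[(i)] An update multiplies $z_j^\pm$ by $(1\mp\eta gx_j)^2$ and adds $-\eta g(x\odot m-\eta g\beta)$ to $\beta$. Moreover,
\[
z_j^\pm=\tfrac A4e^{\pm\theta_j},\qquad \beta_j=\tfrac A2\sinh\theta_j,\qquad m_j^2=A^2+4\beta_j^2,\qquad e^{-32Q_t}\le A_t\le1 .
\]
\item[(ii)] $|\log z^\pm_{t,j}|$ and $|\theta_{t,j}|$ are at most $H_t:=C\big(Q_t+\log(d+\Lambda_t\|\beta^*\|_1)\big)$.
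\item[(iii)] With $b=\pi^+-\pi^-$,
\begin{equation}\label{eq:kl}
D(\pi,z')\le D(\pi,z)-2\eta g\langle x,\beta-b\rangle+16\eta^2(2\|\pi\|_1+\|z\|_1).
\end{equation}
If $H\ge1$ and $\log(\pi/z)\le H$ in every coordinate, then
\begin{equation}\label{eq:klb}
\|\sqrt z-\sqrt\pi\|^2\le D(\pi,z)\le\min\big\{H\|z-\pi\|_1,\ \|z-\pi\|_1+H\|\pi\|_1\big\}.
\end{equation}
\end{itemize}
\end{lemma}

All lemmas are proved in the appendix.

\section{SGD with a Polynomially Decaying Step Size}\label{sec:poly}
\begin{definition}
A schedule has \emph{exponent $\alpha$} if $\eta_t$ is non-increasing and $t^\alpha\eta_t$ is non-decreasing.
\end{definition}
The definition covers $a(t+t_0)^{-\alpha'}$ and $a/(b+t^{\alpha'})$, clipped at $1/8$, for all $a>0$, $b,t_0\ge0$ and $0\le\alpha'\le\alpha$. These parameters may depend on the distribution, on $n$ and on the horizon. The lower bounds use the following instance.

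\begin{ass}\label{ass:2}
We have $3n\le d\le10n$, and $\xi$ is uniform on $\{\pm1\}$. The target equals $B\ge1$ on $J=[s_0]$ and is zero elsewhere, where $s_0$ is a large absolute constant. The sample size $n$ exceeds a constant depending only on $\alpha$.
\end{ass}

Let $X\in\R^{n\times d}$ be the data matrix, with columns $X_j$. Let $\boldsymbol\xi\in\R^n$ collect the label noise, and let $\mathbf g\in\R^n$ collect the values of $\dot\ell$ on the sample at the current $\beta$.

\begin{lemma}\label{lem:design}
Let $\nu=C\sqrt{\log n/n}$. With probability at least $1-1/n$:
\begin{itemize}
\item[(i)] $\|X\|\le C\sqrt n$, and $\|X_{J^c}^\top v\|\ge c\sqrt n\|v\|$ for all $v\in\R^n$.
\item[(ii)] $|X_j^\top\boldsymbol\xi|\le n\nu$ and $|X_j^\top X_k|\le n\nu$ for all $j\ne k$.
\item[(iii)] $\|\mathbf g+\boldsymbol\xi\|\le C\sqrt n\min\{1,\|\Delta\|\}$ for all $\beta$. In particular, for some $c_1\le1/2$, if $\|\Delta\|\le c_1$ then at least $99\%$ of the entries of $\mathbf g$ have magnitude at least $1/2$.
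\end{itemize}
\end{lemma}
In the lemmas and proofs of this section we fix such a sample. The next two lemmas express the first two requirements from the introduction.

\begin{lemma}\label{lem:lazy}
Every iterate satisfies $\|\Delta_t\|\ge cA_t\ge ce^{-32Q_t}$.
\end{lemma}

\noindent{\bf Remark 2:} For $\eta_t=a/t^\alpha$ with $a\le1/8$ and $\alpha>1/2$, we have $Q_t\le C_\alpha$. So the error stays above a constant forever, for every $B\ge1$. The rest of the section deals with slower decay and with arbitrary constants and offsets.

\begin{lemma}\label{lem:floor}
If the schedule has exponent $1$ and $\eta_TB\ge s_0\nu^2$, then $\|\Delta_T\|^2\ge c\min\{1,\eta_TB\}$ with probability at least $0.95$.
\end{lemma}

\subsection{The Number of Iterations}
\begin{thm}\label{thm:speed}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, consider any schedule with exponent $1$ and any $T\le cBn/\log n$. With probability at least $0.9$,
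\[
\Err(w_T)\ge c\min\{1,B/T\}.
\]
\end{thm}
\begin{proof}
If $T\eta_T\le4$, then $\eta_t\le4/t$ for $t\le T$. Hence $Q_T\le C$ and Lemma~\ref{lem:lazy} applies. Otherwise $\eta_TB\ge4B/T\ge s_0\nu^2$ and Lemma~\ref{lem:floor} applies. Lemma~\ref{lem:pop}(i) converts either bound into a bound on $\Err$.
\end{proof}

\subsection{An Error That Longer Training Does Not Remove}
Fix $\alpha\in[1/2,1)$ and let $\gamma=(1-\alpha)/\alpha$. A schedule with exponent $\alpha$ has $\eta_t^2\le\eta_t^{1/\alpha}\le\min\{1,\eta_T^{1/\alpha}T/t\}$ for $t\le T$. Integrating this bound over $(0,T]$ gives
\begin{equation}\label{eq:Q}
Q_T\le3\,T\eta_T\cdot\eta_T^\gamma\log(1/\eta_T).
\end{equation}
Thus $T\eta_T$ is much larger than $Q_T$ once $\eta_T$ is small.

\begin{thm}\label{thm:window}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $\eta_*=(\sqrt n\log^3(nB))^{-\alpha/(1-\alpha)}$, and suppose $B\eta_*\ge C\log n/n$. For every schedule with exponent $\alpha$ and every $T\ge1$,
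\[
\frac1T\sum_{t=T}^{2T-1}\E\min\{1,\Err(w_t)\}\ \ge\ c\min\{1,B\eta_*\}.
\]
\end{thm}

\noindent{\bf Remark 3:} For $\alpha=1/2$, the bound is $c/(\sqrt n\log^3n)$ when $B=1$, and it is a constant when $B=n$.

\begin{proof}
On $[T,2T]$ we have $\eta_t\in[\eta_T/2,\eta_T]$, and $Q_{2T}\le2Q_T$. If $\eta_T\ge\eta_*$, apply Lemma~\ref{lem:floor} at each $t$. If $Q_T\le1$, apply Lemma~\ref{lem:lazy}.

Assume therefore that $\eta_T<\eta_*$ and $Q_T>1$. Put $U=T\eta_T$ and $\lambda=\log(nB)$. The function $\eta^\gamma\log(1/\eta)$ increases on $(0,\eta_*]$, so \eqref{eq:Q} gives $U\ge c_\alpha\sqrt n\lambda^2Q_T$. Since $\Lambda_{2T}\le C_\alpha U$,
\begin{equation}\label{eq:HU}
\sqrt d\,H_{2T}\le C_\alpha\sqrt n\,(Q_T+\lambda+\log U)\le C_\alpha U/\lambda .
\end{equation}

Let $v=X^\top\boldsymbol\xi/\|X^\top\boldsymbol\xi\|$. The mean increment of $\theta$ is $-\frac2nX^\top\artanh(\eta\mathbf g)$. If $\mathbf g=-\boldsymbol\xi$, its inner product with $v$ is at least $2\eta\|X^\top\boldsymbol\xi\|/n\ge c\eta$. The function $\artanh$ is $\frac43$-Lipschitz on $[-\frac12,\frac12]$. By Lemma~\ref{lem:design}, at every $\beta$,
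\[
\E_i\langle v,\theta'-\theta\rangle\ge\eta\big(c-C\min\{1,\|\Delta\|\}\big).
\]
Sum this over the updates $T+1,\dots,2T$ and use $|\langle v,\theta_t\rangle|\le\sqrt dH_{2T}$. We obtain
\[
\frac{cU}2-\frac{CU}T\sum_{t=T}^{2T-1}\E\min\{1,\|\Delta_t\|\}\le2\sqrt d\,H_{2T}.
\]
By \eqref{eq:HU}, for large $n$ the average of $\E\min\{1,\|\Delta_t\|\}$ is at least a constant. Jensen's inequality and Lemma~\ref{lem:pop}(i) finish the proof.
\end{proof}

\subsection{A Bound at Every Single Iteration}
Theorem~\ref{thm:window} leaves room for a brief dip of the error inside a window. For a strong signal we exclude this as well, by proving that the last iterate overfits. Let $\hat\beta=\beta^*+X^\dagger\boldsymbol\xi$, where $X^\dagger$ is the pseudoinverse, so that $L_\S(\hat\beta)=0$. Let $\hat\pi$ consist of the positive and negative parts of $\hat\beta$.

\begin{lemma}\label{lem:geom}
If $B\le n^{C_\alpha}$, every iterate satisfies $\|z_t-\hat\pi\|_1\le n^3(1+L_\S(\beta_t))$.
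\end{lemma}

\begin{thm}\label{thm:point}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, let $B=n^{10\alpha/(1-\alpha)}$. Consider any schedule with exponent $\alpha$ and any $T\le e^{\sqrt n}$. With probability at least $0.9$,
\[
\Err(w_T)\ge c/\log(nT).
\]
\end{thm}
\begin{proof}
Write $\eta=\eta_T$ and $l=\log(nT)\le2\sqrt n$, and let $c_2$ be a small constant. By Lemmas~\ref{lem:lazy} and~\ref{lem:floor}, we may assume $Q_T>1$ and $\eta B\le c_2/l$. Using $\log(1/\eta)\le(2/\gamma)\eta^{-\gamma/2}$ in \eqref{eq:Q} gives
\[
T\eta\ge c_\alpha n^5Q_T .
\]
We have $\|\hat\pi\|_1\le CB$, and Lemma~\ref{lem:geom} gives $\|z_t\|_1\le CB+n^3L_\S(\beta_t)$. Up to time $T$, the bounds \eqref{eq:klb} apply to $\hat\pi$ with $H=H_T+\log(CB)\le C_\alpha lQ_T$.

Let $\bar D_t=\E D(\hat\pi,z_t)$ and $\bar L_t=\E L_\S(\beta_t)$. For $t\in[T/2,T]$ we have $\eta_{t+1}\in[\eta/2,2\eta]$. Hence \eqref{eq:kl}, convexity of $L_\S$ and $32\eta n^3\le1$ yield
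\begin{equation}\label{eq:rec}
\bar D_{t+1}\le\bar D_t-\eta_{t+1}(\bar L_t-C\eta B)\le\bar D_t-\eta_{t+1}(1+\bar L_t)+2\eta_{t+1}.
\end{equation}

\emph{The average training error is small.} Split $[T/2,T]$ into three consecutive blocks, each with $\sum\eta_{t+1}\ge T\eta/14$.

In the first block use $1+\bar L_t\ge(\bar D_t-CBH)/n^3$, which follows from \eqref{eq:klb} and Lemma~\ref{lem:geom}. The quantity $\bar D_t-CBH-2n^3$ starts below $2de^H\le e^{C_\alpha lQ_T}$. By \eqref{eq:rec}, its positive part shrinks by a factor $e^{-c_\alpha n^2Q_T}$. So the block ends with $\bar D_t\le CBH$.

In the second block use $1+\bar L_t\ge\bar D_t/(n^3H)$. The positive part of $\bar D_t-2n^3H$ shrinks by a factor $e^{-c_\alpha n^2/l}$, so the block ends with $\bar D_t\le3n^3H$.

Let $S_k$ be the average of $\bar L_k,\dots,\bar L_T$ with weights $\eta_{t+1}$, and let $k_0$ start the third block. Summing the first inequality of \eqref{eq:rec} gives
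\[
S_{k_0}\le\frac{42n^3H}{T\eta}+C\eta B\le\frac{C_\alpha l}{n^2}+Cc_2 .
\]

\emph{The last training error is small.} For $k\ge k_0$, apply \eqref{eq:kl} with $\pi=z_k$ and sum over $t=k,\dots,T$. Since $D(z_k,z_k)=0$ and $n^3\le B$,
\[
S_k-\bar L_k\le C\eta B(1+S_k+\bar L_k).
\]
The left side is negative unless $\bar L_k\le S_k$, so it is at most $C\eta B(1+S_k)$. For $k<T$ it follows that
\[
S_{k+1}-S_k=\frac{\eta_{k+1}(S_k-\bar L_k)}{\sum_{t=k+1}^T\eta_{t+1}}\le\frac{C\eta B}{T-k}(1+S_k).
\]
Therefore $1+\bar L_T=1+S_T\le(1+S_{k_0})e^{C\eta Bl}$. For small $c_2$ and large $n$, this gives $\bar L_T\le1/100$.

By Markov's inequality, $L_\S(\beta_T)\le1/4$ with probability at least $0.96$. But $L_\S(\beta^*)=1/2$, and $\|\nabla L_\S\|\le4\|X\|/\sqrt n\le C$ everywhere. So $\|\Delta_T\|\ge c$ on this event.
\end{proof}

\section{Stagewise Training}\label{sec:stage}
We now halve the step size every $N\ge n$ iterations:
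\begin{equation}\label{eq:step}
\eta_t=\eta_12^{-\lfloor(t-1)/N\rfloor}.
\end{equation}
Each stage starts from the last iterate of the previous one. The dimension is arbitrary in this section. The target has $s$ nonzero entries with magnitudes in $[B,\kappa B]$, where $B\ge1$. Put
\[
\iota=s+\log(Nd\kappa B),\qquad\bar\nu=\sqrt{\iota/n},\qquad T=N\lceil\log_2(NB)\rceil .
\]
The lemmas below assume
\begin{equation}\label{eq:cond}
\eta_1\le\frac c{s\kappa\iota},\qquad n\ge\frac{C\iota^2}{\eta_1^4}.
\end{equation}

Changing the signs of $x_j$, $q_j$ and $\beta_j^*$ together preserves the problem, so we take $\beta^*\ge0$. The coordinates $z_j^+$ with $j\in J$ carry the signal, and we call all other coordinates of $z$ \emph{idle}. Let $e$ equal $z_J^+-\beta_J^*$ on $J$ and zero elsewhere, and let
\[
\rho=\sqrt B\,\Big\|\sqrt{z_J^+}-\sqrt{\beta_J^*}\Big\|\le\|e\| .
\]
A time is \emph{regular} if the idle coordinates sum to at most $1/n$ and $\rho\le B/2$. At such a time,
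\begin{equation}\label{eq:reg}
\|\Delta-e\|_1\le1/n,\qquad \sqrt{z_j^+/\beta_j^*}\in[\tfrac12,\tfrac32]\ \ (j\in J),\qquad\|e\|\le3\sqrt\kappa\,\rho .
\end{equation}

\subsection{Analysis of the Irrelevant Features}
The first stage removes the irrelevant features.

\begin{lemma}\label{lem:forget}
Fix $C_1\ge2$, and let the constants in \eqref{eq:cond} depend on it. With probability at least $1-C\iota^2/(\eta_1^4n)$, there is a time $\tau\le N/2$ at which $\rho_\tau\le B/4$, and at which $A_\tau$ and all idle coordinates are at most $e^{-C_1\iota}$.
\end{lemma}

From then on the examples are reused, so we need estimates that are uniform in $\beta$.

\begin{lemma}\label{lem:unif}
With probability at least $1-1/n$, the following hold for all $j$, all $e$ supported on $J$, and all $\beta$ with $\|\beta-\beta^*-e\|_1\le1/n$:
\[
|\partial_jL_\S(\beta)-\partial_jL(\beta^*+e)|\le C\bar\nu,\qquad\E_i\,g^2\ge1/20 .
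\]
\end{lemma}

In each update, the sample can raise the logarithm of an irrelevant weight by about $\eta\bar\nu$ on average, while sampling noise lowers it by about $\eta^2$. Under \eqref{eq:step} the accumulated second effect dominates at all times.

\begin{lemma}\label{lem:idle}
There is an absolute constant $C_2$ such that the following holds with probability at least $1-2/n$. If $\tau\le N/2$, $\tau\le t\le2T$, and the times $\tau,\dots,t-1$ are regular, then $z_{t,j}^\pm\le e^{C_2\iota}z_{\tau,j}^\pm$ for all $j\notin J$.
\end{lemma}

\subsection{Convergence on the Relevant Features}
Let $\epsilon_k=B\eta_12^{1-k}$ be the scaled step size of stage $k$. For a large absolute constant $C_3$, define $h_k$ by
\[
\psi(h_k)=C_3s\kappa\iota(\epsilon_k+1/n).
\]
Since $\psi(2h)\ge2\psi(h)$, we have $h_{k-1}\le2h_k$.

\begin{lemma}\label{lem:local}
The following holds with probability at least $1-2/n$. If $(k-1)N\le t_1\le t\le2T$ and the times $t_1,\dots,t-1$ are regular, then
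\[
\rho_t\le\max\big\{2h_k,\ \rho_{t_1}+h_k-c\min\{1,h_k\}B(\Lambda_t-\Lambda_{t_1})\big\}.
\]
\end{lemma}

\subsection{Putting the Pieces Together}
\begin{thm}\label{thm:stage}
Under Assumption~\ref{ass:1}, run SGD with the schedule \eqref{eq:step}, where $N\ge n$ and $\eta_1\le c/(s\kappa\iota)$. With probability at least $1-C\iota^2/(\eta_1^4n)$,
\[
\Err(w_t)\le\frac{C\kappa^2s\iota}n\qquad\text{for all }t\ge N\lceil\log_2(NB)\rceil .
\]
\end{thm}

\noindent{\bf Remark 4:} On the instance of Assumption~\ref{ass:2} with $B\le\mathrm{poly}(n)$, take $N=n$ and $\eta_1\asymp1/\log n$. The error is $O(\log n/n)$ after $O(\log n)$ passes, within a logarithm of least squares with known support. The truncated expectation used in Theorem~\ref{thm:window} is $O(\log^6n/n)$. By Theorem~\ref{thm:speed}, a $1/t$ schedule needs $\Omega(B/\log n)$ passes to reach error $O(\log n/n)$.

\begin{proof}
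The claim is vacuous unless \eqref{eq:cond} holds. Work on the events of Lemmas~\ref{lem:forget}, \ref{lem:idle} and~\ref{lem:local}, with $C_1=C_2+2$.

\emph{All times in $[\tau,2T]$ are regular.} By \eqref{eq:cond}, $\psi(h_1)\le B/16$, so $h_1\le B/4$. Suppose $\tau,\dots,t-1$ are regular. Lemma~\ref{lem:local} with $k=1$ and $t_1=\tau$ gives $\rho_t\le B/2$. For $j\in J$ we then have $z_{t,j}^+\ge1/4$, so $z_{t,j}^-=A_t^2/(16z_{t,j}^+)\le A_\tau$. Together with Lemma~\ref{lem:idle}, this bounds every idle coordinate by $e^{-2\iota}\le1/(2nd)$. Thus $t$ is regular.

\emph{Progress in each stage.} For a large constant $C_4$, let $K$ be the last stage with $\epsilon_Kn\ge C_4$. By \eqref{eq:cond}, $1\le K\le\log_2(nB)$. We prove $\rho_{kN}\le2h_k$ for $k\le K$ by induction.

For $k=1$, take $t_1=\tau$ in Lemma~\ref{lem:local}. Since $\min\{1,h_1\}\ge\eta_1$, the subtracted term is at least $c\eta_1^2BN/2\ge B/4\ge\rho_\tau$.

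A stage $k\ge2$ starts with $\rho\le4h_k$, so it suffices that $\epsilon_kN\ge C\max\{1,h_k\}$. If $h_k\le1$, this follows from $\epsilon_kn\ge C_4$. If $h_k>1$, then $h_k=\psi(h_k)\le2C_3s\kappa\iota\epsilon_k$, and it follows from $N\ge Cs\kappa\iota$.

\emph{After stage $K$.} We have $\epsilon_K<2C_4/n$, so $h_K^2\le Cs\kappa\iota/n$. Lemma~\ref{lem:local} with $k=K$ and $t_1=KN$ gives $\rho_t\le3h_K$ on $[KN,2T]$. By \eqref{eq:reg}, $\|\Delta_t\|^2\le C\kappa^2s\iota/n$ there.

The step sizes after time $2T$ sum to at most $1/(NB)$. So each coordinate of $z$ changes afterwards by a factor $e^{O(1/(NB))}$, and $\beta$ moves by at most $C\kappa\sqrt s/N$. Lemma~\ref{lem:pop}(i) completes the proof.
\end{proof}

\noindent{\bf Remark 5:} On the instance of Assumption~\ref{ass:2}, wherever no residual is clipped,
\[
\|\nabla F_\S\|^2=\sum_jm_j(\partial_jL_\S)^2\ge cA\,F_\S .
\]
This is a PL inequality with a constant of order $A$. By Lemma~\ref{lem:lazy}, this constant must become small before the testing error can. Good conditioning of the empirical risk helps the network fit the label noise, and the first stage succeeds by reducing it.

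\section{Conclusion}
We have separated stagewise training from polynomial decay in testing error, for unmodified SGD with any number of passes. Against $1/t$ the gain is in the number of iterations. Against slower decay it is in the error that can be reached at all.

The model is deliberately simple. The lower bounds use $d\asymp n$ and an initialization of order one; from a very small initialization, gradient descent with early stopping also attains fast rates \cite{vkr}. They concern the iterates rather than averages of them, and the bound at every single iteration requires a strong signal. Averaged weights and nonlinear activations remain open.

\appendix
\section{Proofs of Section~\ref{sec:pre}}
\subsection{Proof of Lemma~\ref{lem:pop}}
(i) We have $\Err=\E\Psi(\langle\Delta,x\rangle)$ with $\Psi(a)=\E\ell(a-\xi)-\E\ell(\xi)$. The function $\Psi$ is convex and $1$-smooth, and it equals $a^2/2$ on $[-3,3]$. So $\psi(|a|)/2\le\Psi(a)\le a^2/2$. This gives the upper bound. Since $\E\langle\Delta,x\rangle^4\le3\|\Delta\|^4$, the Paley--Zygmund inequality gives $|\langle\Delta,x\rangle|\ge\|\Delta\|/2$ with probability at least $3/16$. This gives the lower bound.

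(ii) With $U=\sum_{k\ne j}\Delta_kx_k-\xi$, the quantity equals $\frac12\E[\varphi(U+\Delta_j)-\varphi(U-\Delta_j)]$.

(iii) If $|a|\le3$, then $\E\dot\ell(a-\xi)^2\ge\E\xi^2$. Otherwise $|\dot\ell(a-\xi)|\ge2$. \qed

\subsection{Proof of Lemma~\ref{lem:dyn}}
(i) The update is $p'=p-\eta g\,x\odot q$ and $q'=q-\eta g\,x\odot p$. It multiplies $p_j\pm q_j$ by $1\mp\eta gx_j\in[\frac12,\frac32]$. Since $x_j^2=1$, the product of $p_j+q_j$ and $p_j-q_j$ is $A$, and their ratio is $e^{\theta_j}$. The identities follow. The bound on $A_t$ uses $1-u^2\ge e^{-2u^2}$ for $|u|\le1/2$.

(ii) We have $\|z'\|_1=(1+\eta^2g^2)\|z\|_1-2\eta g\langle x,\beta\rangle$. The sign of $g$ is that of $\langle x,\beta\rangle-y$, so $g\langle x,\beta\rangle\ge gy\ge-8\|\beta^*\|_1$. Hence
\[
\|z_t\|_1\le e^{16Q_t}(d+16\Lambda_t\|\beta^*\|_1).
\]
The lower bound on $z$ follows from $z_j^+z_j^-=A^2/16$. Finally, $\theta_j=\frac12\log(z_j^+/z_j^-)$.

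(iii) If a coordinate is multiplied by $(1-u)^2$ with $|u|\le1/2$, its term in $D$ changes by
\[
-2\pi\log(1-u)+z(u^2-2u)\le-2u(z-\pi)+u^2(2\pi+z).
\]
Summing with $u=\pm\eta gx_j$ gives \eqref{eq:kl}. Each term of $D$ is at most $z-\pi$ when $z\ge\pi$, and at most $(\pi-z)\log(\pi/z)$ when $z<\pi$. It is at least $(\sqrt z-\sqrt\pi)^2$, because $\log\sqrt{\pi/z}\ge1-\sqrt{z/\pi}$. This gives \eqref{eq:klb}. \qed

\section{Proofs of Section~\ref{sec:poly}}
The constants in this section do not depend on $s_0$ until $s_0$ is fixed in the proof of Lemma~\ref{lem:floor}.

\subsection{Proof of Lemma~\ref{lem:design}}
For $2n\le k\le10n$, all singular values of a $k\times n$ matrix of independent signs lie in $[c\sqrt n,C\sqrt n]$ with probability at least $1-Ce^{-cn}$ \cite{rv}. Applying this to $X^\top$ and $X_{J^c}^\top$ gives (i). Hoeffding's inequality and a union bound give (ii). For (iii), note that $\mathbf g=\dot\ell(X\Delta-\boldsymbol\xi)$, that $\dot\ell(-\boldsymbol\xi)=-\boldsymbol\xi$, and that $\dot\ell$ is bounded and $1$-Lipschitz. The last claim is Markov's inequality. \qed

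\subsection{Proof of Lemma~\ref{lem:lazy}}
We may assume $\|\Delta\|\le1/2$. Then $\beta_j\ge1/2$ for $j\in J$, so $\theta_j\ge\arsinh1$. By definition $\theta=X^\top v$ for some $v$. Using $|\theta_k|\le2|\beta_k|/A$,
\[
\arsinh1\le X_j^\top v\le\sqrt n\|v\|\le C\|\theta_{J^c}\|\le C\|\Delta\|/A. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:floor}}
Let $\epsilon=\eta_TB$. Write $\delta=-\eta g(x\odot m-\eta g\beta)$ for the increment of $\beta$. Since $\|\eta g\beta\|\le\|m\|/4$ and $\|X\|\le C\sqrt n$,
\begin{equation}\label{eq:delta}
\|\delta\|\ge\tfrac34\eta|g|\|m\|,\qquad\E_i\langle\Delta,x_i\odot m\rangle^2\le C\|m\|_\infty^2\|\Delta\|^2 .
\end{equation}

\emph{Case 1: $\epsilon\ge1/s_0$.} Condition on $w_{T-1}$. We may assume that some index leads to $\|\Delta'\|\le1/2$. For that index, $m_j'\ge B$ on $J$ and $\|m'\|_\infty\le4B$. Since $m_j'/m_j\in[1/4,9/4]$, we get $\|m\|\ge\frac49\sqrt{s_0}B$ and $\|m\|_\infty\le16B$.

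For large $s_0$, \eqref{eq:delta} and Markov's inequality give $|\langle\Delta,x_i\odot m\rangle|\le\|\Delta\|\|m\|/8$ for $99\%$ of the indices. For these, $|\langle\Delta,\delta\rangle|\le\|\Delta\|\|\delta\|/2$, and so
\[
\|\Delta'\|^2\ge\tfrac12(\|\Delta\|^2+\|\delta\|^2).
\]
If $\|\Delta\|>c_1$ we are done. Otherwise $|g|\ge1/2$ for $99\%$ of the indices, and for those $\|\delta\|\ge\sqrt{s_0}\epsilon/6\ge1/(6\sqrt{s_0})$.

\emph{Case 2: $s_0\nu^2\le\epsilon<1/s_0$.} If $T\eta_T\le4$, then $Q_T\le C$ and Lemma~\ref{lem:lazy} applies. Otherwise there are at least $2/\epsilon$ updates in $(T/2,T]$, all with $\eta\in[\eta_T,2\eta_T]$. Consider one of them. Put $V=\epsilon+\|\Delta\|^2$, $\phi=\epsilon/V$ and
\[
Y=2\langle\Delta,\delta\rangle=-2\eta g\langle\Delta,x\odot m\rangle+2\eta^2g^2\langle\Delta,\beta\rangle .
\]

By Lemma~\ref{lem:design}, $\nabla L_\S(\beta^*)$ has norm at most $C$ and entries at most $\nu$ in magnitude. It differs from $\nabla L_\S(\beta)$ by at most $C\min\{1,\|\Delta\|\}$. Also $m_j\le A+2|\beta_j|\le3B(1+\|\Delta\|)$, and $A\le C\|\Delta\|$ by Lemma~\ref{lem:lazy}. Hence
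\[
\|m\odot\nabla L_\S(\beta)\|\le C\|m\|_\infty\min\{1,\|\Delta\|\}+CA+2\nu\|\beta\|\le CB(\|\Delta\|+\sqrt{s_0}\nu)\le CB\sqrt V .
\]
The second term of $Y$ is at most $C\epsilon\|\Delta\|(\sqrt{s_0}\epsilon+\|\Delta\|)\le C\epsilon V$ in magnitude. Together with \eqref{eq:delta}, this gives
\[
|\E_iY|\le C\epsilon V,\qquad\E_iY^2\le C\epsilon^2V(1+V).
\]

Let $\omega=s_0\epsilon^2/16$ if $\|\Delta\|\le c_1$ and $|g|\ge1/2$, and let $\omega=0$ otherwise. In the first event $\|m\|\ge\sqrt{s_0}B$, so $\omega\le\|\delta\|^2$ by \eqref{eq:delta}. Thus $V'\ge\max\{\epsilon,V+Y+\omega\}$. For any real $Z$,
\[
\frac\epsilon{\max\{\epsilon,V+Z\}}\le\frac\epsilon V-\frac{\epsilon Z}{V^2}+\frac{Z^2}{V^2}.
\]
To see this, apply the identity $\frac1{V+W}=\frac1V-\frac W{V^2}+\frac{W^2}{V^2(V+W)}$ to $W=\max\{Z,\epsilon-V\}$, which satisfies $W\ge Z$ and $|W|\le|Z|$. Taking $Z=Y+\omega$, we get
\[
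\E_i\phi'\le\phi+C\epsilon-\frac{\E_i[\omega(\epsilon-2\omega)]}{V^2}\le\phi+\epsilon\Big(C_5-\frac{s_0\phi^2}{20}\Big).
\]
When $\|\Delta\|\le c_1$, the last step uses Lemma~\ref{lem:design}(iii) and $\omega\le\epsilon/16$. Otherwise it uses $s_0\phi^2\le c_1^{-4}$.

Now fix $s_0\ge2\cdot10^5(C_5+1)$, large enough for Case 1 as well. By Jensen's inequality, $\E\phi$ falls by at least $\epsilon$ per update while it is at least $0.01$. It never rises by more than $C_5\epsilon\le0.01$. Hence $\E\phi_T\le0.02$. The event $\|\Delta_T\|^2\le\epsilon$ implies $\phi_T\ge1/2$, so it has probability at most $0.04$. \qed

\subsection{Proof of Lemma~\ref{lem:geom}}
Since $|r|\le\ell(r)+1/2$, we have $\|X\Delta\|\le2n(1+L_\S)$. Write $\Delta=v+u$ with $v=X^\dagger X\Delta$ and $u\in\ker X$. Then $\|v\|\le R:=C\sqrt n(1+L_\S)$, with $R\ge1$. From $X_j^\top Xu=0$ and Lemma~\ref{lem:design}(ii), we get $|u_j|\le\nu\|u\|_1$.

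Let $\zeta=\|u\|_1/(d\sqrt n)$, and suppose that $\zeta\ge2R$. Put $I=\{j\notin J:|u_j|\ge\zeta\}$ and $\Theta=\arsinh(\zeta/A)\ge1$. The coordinates outside $I$ carry at most a fraction $s_0\nu+n^{-1/2}$ of $\|u\|_1$.

For $j\in I$, the number $\beta_j=u_j+v_j$ has the sign of $u_j$ and magnitude at least $\zeta/2$. So $\theta_ju_j\ge\Theta|u_j|$. For every $j$,
\[
2|\beta_j|\le2(B+\|u\|_1+R)\le n^2B\zeta,
\]
and so $|\theta_j|\le\Theta+\log(n^2B)$. For large $n$ it follows that
\[
\langle\theta,u\rangle\ge\Theta\|u\|_1\big[1-(s_0\nu+n^{-1/2})(2+\log(n^2B))\big]>0 .
\]
This is impossible, because $\theta$ lies in the row space of $X$.

Thus $\zeta<2R$, and $\|\Delta\|_1\le Cn^2(1+L_\S)$. Finally, $\min\{z_j^+,z_j^-\}\le1/4$ and $\|\hat\beta-\beta^*\|_1\le C\sqrt n$. Hence $\|z-\hat\pi\|_1\le\|\Delta\|_1+C\sqrt n+d/2\le n^3(1+L_\S)$. \qed

\section{Proofs of Section~\ref{sec:stage}}
We use Azuma's inequality in the following form. If $Z_k$ are adapted and $|Z_k|\le b_k$ for deterministic $b_k$, then with probability at least $1-2e^{-u}$ their sum is within $(2u\sum b_k^2)^{1/2}$ of the sum of their conditional means. We take $u=C\iota$, which allows a union bound over all coordinates and all pairs of times up to $2T$. When a bound on an increment holds only at regular times, we set the increment to zero at other times.

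\subsection{Proof of Lemma~\ref{lem:forget}}
Let $T_0=\lceil C_0\iota/\eta_1^2\rceil$, so that $2T_0\le N/2$ by \eqref{eq:cond}. The first $2T_0$ indices are distinct with probability at least $1-2T_0^2/n$. Condition on such indices, but not on the sample. The examples used are then i.i.d.

\emph{The idle coordinates.} The increments of $\theta_j$ are at most $C\eta_1$ in magnitude. By Lemma~\ref{lem:pop}(ii), their conditional mean is nonnegative when $\theta_j<0$. If $j\notin J$, it is also nonpositive when $\theta_j>0$. Apply Azuma's inequality from the last time at which $\theta_j\ge0$, or $\theta_j\le0$, respectively. For all $t\le2T_0$ this gives
\[
-\theta_{t,j}\le C\sqrt{C_0}\,\iota\quad\text{for all }j,\qquad\theta_{t,j}\le C\sqrt{C_0}\,\iota\quad\text{for }j\notin J .
\]
By Lemma~\ref{lem:pop}(iii) and Azuma's inequality, for $t\ge T_0$,
\[
\log(1/A_t)\ge\eta_1^2\big(T_0/10-C\sqrt{\iota T_0}\big)\ge C_0\iota/20 .
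\]
Fix $C_0$ large. Since $z_j^\pm=Ae^{\pm\theta_j}/4$, both $A_t$ and the idle coordinates are at most $e^{-C_1\iota}$ throughout $[T_0,2T_0]$, with probability at least $1-1/n$.

\emph{The signal.} Let $\pi^*=(\beta^*,0)$ and $D_t=D(\pi^*,z_t)$. On $[T_0,2T_0]$ we have $H_t\le C\iota$. Suppose that the idle coordinates sum to at most $1/n$ and that $\|\Delta\|>B/8$. Then
\[
\|z-\pi^*\|_1\le2\sqrt s\|\Delta\|,\qquad2\|\pi^*\|_1+\|z\|_1\le Cs\kappa\|\Delta\|,\qquad\langle\nabla L(\beta),\Delta\rangle\ge\Err\ge c\|\Delta\| .
\]
By \eqref{eq:klb}, $e^{-C\iota}\le D_t\le C\iota\sqrt s\|\Delta\|\le e^{C\iota}$. By \eqref{eq:kl} and \eqref{eq:cond}, the conditional mean of $D_{t+1}$ is at most
\[
D_t-c\eta_1\|\Delta\|\le\Big(1-\frac{c\eta_1}{\iota\sqrt s}\Big)D_t .
\]
Multiply $D_t$ by the indicator that both suppositions have held since $T_0$, and apply Markov's inequality. They hold throughout $[T_0,2T_0]$ with probability at most $\exp(C\iota-c/(\eta_1\sqrt s))\le1/n$.

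Outside these failure events, some $\tau\in[T_0,2T_0]$ has $\|\Delta_\tau\|\le B/8$. Then $\rho_\tau\le\|e_\tau\|\le B/8+1/n\le B/4$. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}
For a class of sets with VC dimension $v$, empirical and true probabilities differ uniformly by at most $C\sqrt{(v+u)/n}$ with probability at least $1-e^{-u}$. This is \cite[Theorem 8.3.23]{ver} combined with the bounded differences inequality. Apply it with $u=C\iota$ to halfspaces in $(x_J,\xi)$ intersected with one of the $2d$ sets $\{x_j=\pm1\}$. Each of these classes has $v\le s+2$.

We have $\dot\ell(r)=\int_{-4}^4\mathbf 1\{r>a\}\,da-4$ and $\dot\ell(r)^2=\int_0^{16}\mathbf 1\{r^2>a\}\,da$. Integrating, and using Lemma~\ref{lem:pop}(iii), proves the first claim at $\beta=\beta^*+e$ and gives $\E_ig^2\ge1/10-C\bar\nu$ there. Moving $\beta$ by $1/n$ in the $\ell_1$ norm changes each value of $\dot\ell$ by at most $1/n$. \qed

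\subsection{Proof of Lemma~\ref{lem:idle}}
Condition on a sample satisfying Lemma~\ref{lem:unif}. For $j\notin J$ we have $\partial_jL(\beta^*+e)=0$. Also $\log(1-u)\le-u-u^2/3$ for $|u|\le1/2$. So at a regular time, the increment of $\log z_j^\pm$ has mean at most $C\eta\bar\nu-c\eta^2$ and magnitude at most $C\eta$. With $\Lambda=\Lambda_t-\Lambda_\tau$ and $Q=Q_t-Q_\tau$, Azuma's inequality gives
\[
\log(z_{t,j}^\pm/z_{\tau,j}^\pm)\le C\bar\nu\Lambda-cQ+C\sqrt{\iota Q}.
\]
If $t\le N$, then $Q=\eta_1\Lambda$. Otherwise $Q\ge\eta_1^2N/2$ and $\Lambda\le2\eta_1N$. In both cases $\Lambda\le4Q/\eta_1$. By \eqref{eq:cond}, $\bar\nu/\eta_1$ is below any required constant. The right side is therefore at most $-cQ/2+C\sqrt{\iota Q}\le C_2\iota$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
Condition on a sample satisfying Lemma~\ref{lem:unif}. Consider an update from a regular time, with $\epsilon=\eta B\le\epsilon_k$. It multiplies $\sqrt{z_j^+}$ by $1-\eta gx_j$. By \eqref{eq:reg}, $|\rho'-\rho|\le6\epsilon\sqrt{s\kappa}$ and
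\[
\E_i\rho'^2\le\rho^2-2\epsilon\sum_{j\in J}a_je_j\,\partial_jL_\S(\beta)+36\epsilon^2s\kappa,\qquad a_j=\frac{\sqrt{z_j^+}}{\sqrt{z_j^+}+\sqrt{\beta_j^*}}\in[\tfrac13,1].
\]
Each product $e_j\partial_jL(\beta^*+e)$ is nonnegative by Lemma~\ref{lem:pop}(ii). Lemma~\ref{lem:unif}, convexity and Lemma~\ref{lem:pop}(i) therefore bound the sum below by
\[
\tfrac13\langle\nabla L(\beta^*+e),e\rangle-C\bar\nu\sqrt s\|e\|\ge\|e\|\big(c\min\{1,\|e\|\}-C\bar\nu\sqrt s\big).
\]

Suppose $\rho>h_k$, and recall that $\|e\|\ge\rho$. For large $C_3$, the definition of $h_k$ and \eqref{eq:cond} let the leading term absorb both the term with $\bar\nu$ and the term $36\epsilon^2s\kappa$. This gives $\E_i\rho'^2\le\rho^2-c\epsilon\psi(\rho)$. By Jensen's inequality,
\[
\E_i\rho'\le\rho-2c_3\epsilon\min\{1,h_k\}
\]
for an absolute constant $c_3$ that does not depend on $C_3$.

Take consecutive updates that all start from regular times with $\rho>h_k$, and let $\Sigma$ be the sum of their values of $\epsilon$. By Azuma's inequality, the total change of $\rho$ is at most
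\[
-2c_3\min\{1,h_k\}\Sigma+C\sqrt{\iota s\kappa\epsilon_k\Sigma}\le-c_3\min\{1,h_k\}\Sigma+\frac{C\iota s\kappa\epsilon_k}{\min\{1,h_k\}}.
\]
Since $\psi(h)=h\min\{1,h\}$, the last term is at most $h_k/2$ for large $C_3$. A single update also changes $\rho$ by at most $h_k/2$.

If $\rho\le h_k$ at some time in $[t_1,t]$, start from the last such time to get $\rho_t\le2h_k$. Otherwise start from $t_1$ to get the second term of the maximum. \qed

\end{document}
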